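\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\W}{\mathbb W}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathcal C(\Lambda,\delta)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The exact speed of convergence of extremal increments\\ in the H\"usler--Reiss domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
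\maketitle

\begin{abstract}
In the max-domain of attraction (MDA) of a H\"usler--Reiss distribution, the increments of a random vector are asymptotically Gaussian, given that one component exceeds a high level $u$. Engelke, Malinowski, Kabluchko and Schlather, who proved this, asked how fast the convergence is and when it holds in $L_1$ or $L_2$. We give sharp answers under the usual second-order condition with rate $\delta(u)$. The worst-case Kolmogorov distance is of order $\sqrt{\delta(u)}$, and we find the worst-case error of the moments, including its constant. Convergence in $L_p$ is guaranteed if and only if $u^p\exp(\sigma\sqrt{2p\log u})\,\delta(u)\to0$, where $\sigma^2$ is the largest limiting variance. For the rank-based empirical covariance of the increments we obtain necessary and sufficient conditions for consistency and for asymptotic normality. Finally, we show that a curved threshold gives a Gaussian limit in every $L_p$ on the entire MDA.
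\end{abstract}

\section{Introduction}

The distributions of \citet{hue1989} are a standard model for multivariate extremes. They are the finite-dimensional laws of Brown--Resnick processes \citep{kab2009}, and they underlie much of the work on extremal graphical models \citep{eng2020}. Inference for them often rests on a theorem of \citet[Theorem 3.3]{eng2015}. It states that if $\X=(X^{(0)},\dots,X^{(k)})$ has standard exponential margins and lies in the max-domain of attraction (MDA) of a H\"usler--Reiss distribution, then its \emph{extremal increments} satisfy
\begin{align}\label{emks}
\bigl(X^{(1)}-X^{(0)},\dots,X^{(k)}-X^{(0)}\,\big|\,X^{(0)}>u\bigr)\stackrel{d}{\to}\mathcal N(M,\Sigma),\qquad u\to\infty .
\end{align}
The matrix $\Sigma$ determines the model and is estimated by the empirical covariance of the increments. Weak convergence does not justify the use of moments, however. In their discussion, the authors leave open the speed of convergence and the assumptions under which \eqref{emks} holds in $L_1$ or $L_2$.

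Several sufficient conditions have been found since. \citet[Proposition 3]{eng2022} show that the variances converge if the joint tail approaches its limit at a rate $e^{-\xi u}$, $\xi>0$. \citet[Theorem 1]{elv2021} prove concentration bounds for the rank-based estimator, now called the empirical variogram, for general limit models and in growing dimension. Their bias term is $u^2e^{-\xi u}$. It requires the rate $e^{-\xi u}$ also in regions where some components are not extreme, and the number of exceedances must grow at least like a power of the sample size. \citet{hu2026} avoid the non-extreme components by clipping them at a fixed level, and prove asymptotic normality of the resulting pairwise estimators. \citet{hen2026} replace the event $\{X^{(0)}>u\}$ by other half-spaces and study the bias by simulation. These results do not say which assumptions are necessary or how large the error in \eqref{emks} can be. We also know of no central limit theorem for the unclipped rank-based estimator.

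\medskip

Here we determine the speed of convergence in \eqref{emks} under the usual second-order condition, with a general rate $\delta(u)$. The Kolmogorov distance is $O(\sqrt{\delta(u)})$, and the $p$-th moment of an increment is in error by at most $(1+o(1))u^p\eps(u)$, for an explicit function $\eps$. Both bounds are attained, for every parameter matrix and every rate. It follows that $L_2$ convergence can fail in the MDA, but that a rate slightly faster than $u^{-2}$ suffices for it, in place of $e^{-\xi u}$. The function $\eps$ also gives the exact range of thresholds for which the empirical variogram is consistent or asymptotically normal. When $\delta(u)$ decays exponentially, the best rate of this estimator from $n$ observations misses the classical one by a factor of the form $\exp(c\sqrt{\log n})$, up to logarithms. These losses come from the shape of the conditioning event, and we show that they disappear if the half-space is replaced by a paraboloid.

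Section \ref{sec_model} fixes the model and the second-order condition. The main theorem is stated in Section \ref{sec_incr}, its consequences for estimation in Section \ref{sec_est}, and the result on curved thresholds in Section \ref{sec_curved}. Section \ref{sec_disc} discusses the scope of the results. All proofs are given in the Appendix.

\section{H\"usler--Reiss distributions and second-order conditions}\label{sec_model}

\subsection{H\"usler--Reiss distributions}

Let $k\geq1$ and let $\Lambda=(\lambda_{j,l}^2)_{0\le j,l\le k}$ be symmetric and strictly conditionally negative definite, with zero diagonal. Put
\[
\Sigma=2\bigl(\lambda_{j,0}^2+\lambda_{l,0}^2-\lambda_{j,l}^2\bigr)_{1\le j,l\le k},\qquad M=-\diag(\Sigma)/2,\qquad \Z\sim\mathcal N(M,\Sigma).
\]
The standard deviation of $Z_j$ is $\sigma_j=2\lambda_{0,j}$. We label the components so that $\sigma:=\sigma_1=\max_j\sigma_j$. For $y=(y_0,\dots,y_k)$ write $\Delta y=(y_1-y_0,\dots,y_k-y_0)$. The H\"usler--Reiss distribution $H_\Lambda$ with Gumbel margins has exponent measure
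\begin{align}\label{mu}
\mu(dy)=e^{-y_0}\phi_{M,\Sigma}(\Delta y)\,dy,\qquad y\in\R^{k+1},
\end{align}
where $\phi_{M,\Sigma}$ is the density of $\Z$ \citep{eng2015}. The analogous formula holds with any other index in the role of $0$, and the margins of $H_\Lambda$ are H\"usler--Reiss with the corresponding submatrices. In particular, $\mu(y_j>x)=e^{-x}$ for all $j$. A Brown--Resnick process with variogram $\gamma$, observed at $t_0,\dots,t_k$, corresponds to $\lambda^2_{j,l}=\gamma(t_j-t_l)/4$.

\subsection{Second-order conditions}

Throughout, $\X$ has standard exponential margins, and
\[
\mu_u=e^u\,\P(\X-u\1\in\cdot\,),\qquad u\ge0 .
\]
The vector $\X$ is in the MDA of $H_\Lambda$ if and only if $\mu_u\to\mu$ weakly on each of the sets $\{y\in\R^{k+1}:\max_jy_j>t\}$, $t\in\R$ \citep[Proposition 5.17]{res2008}. For $x\in[-\infty,\infty)^{k+1}$ with at least one finite coordinate, define the orthant $Q(x)=\{y\in\R^{k+1}:y_j>x_j\text{ for all }j\}$, and let
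\[
D(u)=\sup\bigl\{|\mu_u(Q(x))-\mu(Q(x))|:\text{ all finite coordinates of $x$ are non-negative}\bigr\}.
\]
Membership of the MDA is equivalent to $D(u)\to0$.

A \emph{rate function} with index $\xi\in[0,\infty)$ is a continuous, non-increasing $\delta:[0,\infty)\to(0,\infty)$ such that $\delta(u)\to0$ and $\delta(u+t)/\delta(u)\to e^{-\xi t}$ for all $t\in\R$, as $u\to\infty$. We work with the classes
\[
\Cl=\Bigl\{\X:\ \limsup_{u\to\infty}D(u)/\delta(u)\le1\Bigr\}.
\]
For $\delta(u)=c_0e^{-\xi u}$ this is, up to constants, the usual second-order condition on the stable tail dependence function \citep{ein2012}. Allowing $\xi=0$ makes the classes exhaust the MDA: any $\X$ in the MDA belongs to $\Cl$ for $\delta(u)=u^{-1}\int_0^u\sup_{w\ge v}\{D(w)+e^{-w}\}\,dv$.

Our results are expressed through two functions, defined for large $u$ by
\begin{align}\label{eps}
s(u)=\sigma\sqrt{2\log\{1/\delta(u)\}}-(\xi+\tfrac12)\sigma^2,\qquad \eps(u)=e^{s(u)}\,\delta(u-s(u)).
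\end{align}
It will turn out that $\eps(u)$ is asymptotically the largest probability with which $X^{(1)}$ can stay in the bulk of its distribution, given $X^{(0)}>u$. For example,
\begin{align}\label{eps_exp}
\delta(u)=c_0e^{-\xi u},\ \xi>0,\quad\text{gives}\quad \eps(u)\asymp\exp(-\xi u+b\sqrt u),\qquad b=(1+\xi)\sigma\sqrt{2\xi}.
\end{align}

\section{Speed of convergence and estimation}

In this section $\Lambda$ and the rate function $\delta$ are arbitrary but fixed.

\subsection{Extremal increments}\label{sec_incr}

We write $\P_u$ and $\E_u$ for probability and expectation given $X^{(0)}>u$. The following theorem is the sharp quantitative form of \eqref{emks}.

\begin{theo}\label{thm_main}
The following statements hold as $u\to\infty$.
\begin{enumerate}
\item For every $\X\in\Cl$,
\[
\sup_{t\in\R^k}\bigl|\P_u(\Delta\X\le t)-\P(\Z\le t)\bigr|=O\bigl(\sqrt{\delta(u)}\bigr).
\]
\item For every $\X\in\Cl$, every $p\in\N$ and every polynomial $f$ of degree $p$ on $\R^k$, we have $\E_uf(\Delta\X)-\E f(\Z)=O(u^p\eps(u))$. Moreover,
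\[
\limsup_{u\to\infty}\frac{|\E_u(X^{(1)}-X^{(0)})^p-\E Z_1^p|}{u^p\eps(u)}\le1 .
\]
\item There is a member of $\Cl$ for which the supremum in (a) is at least a positive multiple of $\sqrt{\delta(u)}$ for all large $u$.
\item There is a member $\X^*$ of $\Cl$ such that, for $\X=\X^*$ and all $p\in\N$,
\[
\E_u(X^{(1)}-X^{(0)})^p-\E Z_1^p\sim(-u)^p\eps(u).
\]
\end{enumerate}
\end{theo}

We say that \eqref{emks} \emph{holds in $L_p$} if the conditional increments can be coupled with $\Z$ so that the $L_p$ distance tends to zero, that is, if their law converges in the Wasserstein metric of order $p$.

\begin{cor}\label{cor_Lp}
Let $p\in[1,\infty)$. The convergence \eqref{emks} holds in $L_p$ for every $\X\in\Cl$ if and only if
\begin{align}\label{Lp}
\delta(u)=o\bigl(u^{-p}\exp(-\sigma\sqrt{2p\log u})\bigr),\qquad u\to\infty.
\end{align}
\end{cor}

\begin{rem}
For $k=1$, \citet{eng2015} also condition on $\max(X^{(0)},X^{(1)})>u$. This event has probability $e^{-u}\{2\Phi(\lambda_{0,1})+O(\delta(u))\}$, where $\Phi$ is the standard normal distribution function. It coincides with $\{X^{(0)}>u\}$ when $\Delta\X\le0$ and with $\{X^{(1)}>u\}$ when $\Delta\X>0$. Applying Theorem \ref{thm_main}(a) to both components therefore gives the rate $\sqrt{\delta(u)}$ in this case too. Corollary \ref{cor_Lp} carries over as well, since $|\Delta\X|^p$ is uniformly integrable given the union of the two events exactly when it is so given each of them.
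\end{rem}

\subsection{The variance-based estimator}\label{sec_est}

Let $\X_1,\dots,\X_n$ be independent copies of $\X$. The margins are unknown in practice, so we use
\[
\hat X_i^{(j)}=\log\bigl(n/r_i^{(j)}\bigr),\qquad r_i^{(j)}=\#\{l\le n:X_l^{(j)}\ge X_i^{(j)}\}.
\]
Let the number of exceedances $m=m(n)\in\N$ satisfy $m\to\infty$ and $m/n\to0$. Put $u=\log(n/m)$ and $I=\{i:r_i^{(0)}\le m\}$, and define
\[
\hat M=\frac1m\sum_{i\in I}\Delta\hat\X_i,\qquad
\hat\Sigma=\frac1m\sum_{i\in I}(\Delta\hat\X_i-\hat M)(\Delta\hat\X_i-\hat M)^\top .
\]
This is the rank version of the variance-based estimator of \citet{eng2015}. The linear bijection $\Sigma\mapsto4\Lambda$ turns it into the empirical variogram rooted at $0$ of \citet{eng2022}.

To describe the limit law, let $f$ be a polynomial of degree at most two on $\R^k$ with $\E f(\Z)=0$. With the conventions $Z_0=0$ and $\partial_0f=-\sum_{j=1}^k\partial_jf$, set
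\begin{align}\label{psi}
\psi_f(y)=f(\Delta y)1\{y_0>0\}-\sum_{j=0}^k\E\bigl\{\partial_jf(\Z)\,e^{Z_j}(y_j-Z_j)_+\bigr\}.
\end{align}
The sum accounts for the estimation of the margins. Let $T(f)$ be centered and jointly Gaussian, with $\E\,T(f)T(g)=\int\psi_f\psi_g\,d\mu$. Finally, put $f_j(z)=z_j-M_j$ and $f_{jl}=f_jf_l-\Sigma_{jl}$.

\begin{theo}\label{thm_est}
The following statements hold as $n\to\infty$.
\begin{enumerate}
\item For every $\X\in\Cl$, we have $\hat\Sigma-\Sigma=O_P(m^{-1/2}+u^2\eps(u))$.
\item The estimator $\hat\Sigma$ is consistent for every $\X\in\Cl$ if and only if
\[
\min(m,u^2)\,\eps(u)\to0 .
\]
\item The convergence $\sqrt m(\hat\Sigma-\Sigma)\stackrel{d}{\to}(T(f_{jl}))_{j,l}$ holds for every $\X\in\Cl$ if and only if
\[
\min(m,\sqrt m\,u^2)\,\eps(u)\to0 .
\]
In that case it holds jointly with $\sqrt m(\hat M-M)\stackrel{d}{\to}(T(f_j))_j$.
\end{enumerate}
\end{theo}

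Taking $\delta(u)=(1+u)^{-2}$ and $m=\lfloor\sqrt n\rfloor$ in (b) shows that membership of the MDA does not imply consistency. By the delta method, the positive part of (c) extends to every estimator that is a differentiable function of $(\hat M,\hat\Sigma)$, such as a smooth least squares fit of a parametric Brown--Resnick variogram. For exponential rates the conclusions become explicit.

\begin{cor}\label{cor_rate}
Let $\delta(u)=c_0e^{-\xi u}$ with $\xi>0$, let $b$ be as in \eqref{eps_exp}, and put
\[
\rho_n=n^{-\xi/(1+2\xi)}\,(\log n)^{2/(1+2\xi)}\exp\Bigl\{\frac{b\sqrt{\log n}}{(1+2\xi)^{3/2}}\Bigr\}.
\]
The condition in Theorem \ref{thm_est}(c) is equivalent to $m=o(\rho_n^{-2})$. If $m\asymp\rho_n^{-2}$, then $\hat\Sigma-\Sigma=O_P(\rho_n)$ for every $\X\in\Cl$. For $\X=\X^*$, no sequence $m$ with $m\to\infty$ and $m/n\to0$ gives $\hat\Sigma-\Sigma=o_P(\rho_n)$.
\end{cor}

The classical rate for tail dependence is $n^{-\xi/(1+2\xi)}$ \citep{dre1998}, and the clipped estimators of \citet{hu2026} are asymptotically normal for all $m=o(n^{2\xi/(1+2\xi)})$. The unclipped estimator thus loses more than any power of $\log n$. In particular, the bias bound $u^2e^{-\xi u}$ of \citet{elv2021} does not remain true if their extended second-order condition is replaced by the usual one with the same exponent.

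\subsection{Curved thresholds}\label{sec_curved}

The error $u^p\eps(u)$ is caused by observations in which $X^{(0)}$ is large and another component is not. We exclude them by raising the threshold quadratically in the increments, which preserves normality. Fix $\alpha>0$, and let $V\in[0,1]$ be independent of $\X$, with an infinitely differentiable distribution function $w$. With $|\cdot|$ the Euclidean norm, consider the event
\[
\mathcal E_u=\bigl\{X^{(0)}>u+V+\alpha|\Delta\X|^2/2\bigr\}.
\]
Conditioning on general risk functionals is due to \citet{dom2015}, and smooth weights that suppress small components were used by \citet{fon2018}. The point here is the combination of a Gaussian limit with control of all moments.

Put $\Sigma_\alpha=(\Sigma^{-1}+\alpha\,\mathrm{Id})^{-1}$ and let $\Z_\alpha\sim\mathcal N(\Sigma_\alpha\Sigma^{-1}M,\Sigma_\alpha)$. Let $\hat\Sigma_\alpha$ be the empirical covariance matrix of $\Delta\hat\X_1,\dots,\Delta\hat\X_n$ with weights proportional to $w(\hat X_i^{(0)}-u-\alpha|\Delta\hat\X_i|^2/2)$, where $m$ and $u$ are as in Section \ref{sec_est}.

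\begin{theo}\label{thm_curved}
Let $\X\in\Cl$. For every polynomial $f$,
\[
\E\{f(\Delta\X)\mid\mathcal E_u\}-\E f(\Z_\alpha)=O(\delta(u)).
\]
The estimator $\tilde\Sigma=(\hat\Sigma_\alpha^{-1}-\alpha\,\mathrm{Id})^{-1}$ exists with probability tending to one, and $\tilde\Sigma-\Sigma=O_P(m^{-1/2}+\delta(u))$. In particular, for every $\X$ in the MDA of $H_\Lambda$, the increments given $\mathcal E_u$ converge to $\Z_\alpha$ in every $L_p$, $p<\infty$, and $\tilde\Sigma$ is consistent.
\end{theo}

For $\delta(u)=c_0e^{-\xi u}$ and $m\asymp n^{2\xi/(1+2\xi)}$, this closed-form estimator has the rate $n^{-\xi/(1+2\xi)}$.

\section{Discussion}\label{sec_disc}

A second-order condition controls the joint tail only where all components involved are large. The Gaussian limit \eqref{emks} also involves components far below the threshold. At depth $s(u)$ below it, the permitted error catches up with the Gaussian tail, and the remaining mass $\eps(u)$ may lie anywhere. This mechanism determines the error of the moments, the criterion for $L_p$ convergence and the range of validity of the empirical variogram.

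The lower bounds concern the worst case in $\Cl$, and a particular model may converge faster. The dimension and $\Lambda$ are fixed throughout, so our results do not replace the high-dimensional bounds of \citet{elv2021}. We have not studied serially dependent data, the finite-sample behavior of $\tilde\Sigma$ or the choice of $\alpha$.

\section*{Appendix}

The letters $c,C,K$ denote positive constants that do not depend on $u$ or $n$, and $u$ is always large. We abbreviate $s=s(u)$ and $\eps=\eps(u)$, and put
\[
\nu_u=\mu_u-\mu,\qquad L=\log(1/\delta),\qquad G(x)=\P(Z_1\le-x)=1-\Phi(x/\sigma-\sigma/2).
\]
We use three facts on regular variation \citep[Appendix B.1]{deh2006}. If $g$ is positive and continuous and $g(u+t)/g(u)\to e^{-\xi t}$ for all $t$, then this convergence is locally uniform. Further, for each $\eta>0$ and all large $u,v$,
\begin{align}\label{potter}
\Bigl|\log\frac{g(v)}{g(u)}+\xi(v-u)\Bigr|\le\eta(1+|v-u|).
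\end{align}
Finally, Karamata's theorem gives $\int_u^\infty e^{-v}g(v)\,dv\sim e^{-u}g(u)/(1+\xi)$.

\begin{lem}\label{lem_eps}
We have $s\to\infty$, $s=O(\sqrt u)$, $\eps(u+t)/\eps(u)\to e^{-\xi t}$ and $e^{-(\xi+1)u}\le\delta(u)\le\eps\le e^{(\xi+2)s}\delta(u)$. For fixed $\eta\in\R$,
\begin{align}\label{logeps}
\log\eps=-\frac{s^2}{2\sigma^2}+\frac s2+o(s),\qquad \log\frac{G(s+\eta)}{\eps}=-\frac{\eta s}{\sigma^2}+o(s).
\end{align}
In particular, $s^p\eps\to0$ for all $p$, and $G(s+\eta)=o(\eps)$ for $\eta>0$.
\end{lem}

\begin{proof}
By \eqref{potter}, $L(u)=\xi u+o(u)$, so that $s=O(\sqrt u)$. Since $L(u)\to\infty$ and $L(u+t)-L(u)$ is bounded, $s(u+t)-s(u)\to0$. This gives the limit of $\eps(u+t)/\eps(u)$. Again by \eqref{potter},
\[
\log\eps=s-L(u-s)=-L(u)+(1+\xi+o(1))s,
\]
which proves the inequalities. For \eqref{logeps}, insert $L(u)=s^2/(2\sigma^2)+(\xi+\frac12)s+O(1)$ and use Mills' ratio in the form $\log G(x)=-x^2/(2\sigma^2)+x/2+O(\log x)$.
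\end{proof}

Homogeneity of $\mu$ gives $\nu_u(Q(x))=e^{-t}\nu_{u+t}(Q(x-t\1))$. Hence, for $t\ge-u$,
\begin{align}\label{shift}
|\nu_u(Q(x))|\le e^{-t}D(u+t)\quad\text{if all finite coordinates of $x$ are at least $t$.}
\end{align}
For $0\le x\le u$ and $j\ge1$ we have $\mu(y_0>0,y_j\le-x)\le\P(Z_j\le-x)\le G(x)$. Since $\nu_u(y_0>0)=0$, it follows that
\begin{align}\label{escape}
\mu_u(y_0>0,\ y_j\le-x)\le G(x)+e^xD(u-x).
\end{align}
The idea of balancing two terms of this kind appears in \citet{eng2022} and \citet{elv2021}. Define
\[
A_t=\{y:y_0>t\},\qquad B_u=\{y:y_j>-s-2\text{ for }j=1,\dots,k\}.
\]

\begin{lem}\label{lem_core}
Let $\X\in\Cl$.
\begin{enumerate}
\item If $x_0\ge-1$, then $|\nu_u(Q(x))|\le C\eps\min\{e^{-x_0/2},\,e^{Ks-\max_jx_j/2}\}$, uniformly in $x$.
\item For real $p\ge0$, we have $\int_{A_{-1}\setminus B_u}(1+|y|)^p\,d\mu_u=O(u^p\eps)$.
\item For every polynomial $F$ of degree at most $p$ on $\R^{k+1}$,
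\[
\sup_{|t|\le1}\Bigl|\int_{A_t\cap B_u}F\,d\mu_u-\int_{A_t}F\,d\mu\Bigr|=O(s^p\eps).
\]
In particular, each moment of $\mu_u$ on $A_{-1}\cap B_u$ is bounded in $u$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose first that $x_0=0$, and raise all coordinates of $x$ below $-s-1$ to this value. By \eqref{escape} and Lemma \ref{lem_eps}, this changes $\mu_u(Q(x))$ and $\mu(Q(x))$ by $O(\eps)$. By \eqref{shift}, the new orthant has $\nu_u$-measure $O(\eps)$. For general $x_0\ge-1$, homogeneity and \eqref{potter} now give
\[
|\nu_u(Q(x))|\le Ce^{-x_0}\eps(u+x_0)\le Ce^{-x_0/2}\eps .
\]
The same argument applies with the index $l$ of a largest coordinate of $x$ in the role of $0$. It gives the bound $Ce^{-x_l/2}\eps_l(u)$, where $\eps_l$ is defined by \eqref{eps} with $2\max_j\lambda_{l,j}$ in place of $\sigma$. By Lemma \ref{lem_eps}, $\eps_l(u)\le e^{Ks}\delta(u)\le e^{Ks}\eps$.

(b) On $A_{-1}\setminus B_u$ some increment is at most $-s-1$, so this set has $\mu$-measure at most $keG(s+1)=o(\eps)$. It is a difference of two orthants, so by (a) its $\mu_u$-measure is $O(\eps)$. Under $\mu_u$ all coordinates are at least $-u$. The part of the integral with $\max_jy_j\le(\xi+1)u$ is therefore $O(u^p\eps)$. As the margins are exponential, the rest is at most $C\int_{(\xi+1)u}^\infty x^pe^{-x}dx=O(u^p\eps)$.

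(c) By \eqref{mu},
\[
\int_{A_{-1}\setminus B_u}|F|\,d\mu\le C\,\E\bigl[(1+|\Z|)^p1\{\min_jZ_j\le-s-1\}\bigr].
\]
Split the expectation at $|\Z|=K's$. The lower part is $O(s^pG(s+1))$. The upper part is $O(\eps)$ for a large constant $K'$, because $\log(1/\eps)=O(s^2)$.

It remains to bound $\int_{Q(a)}F\,d\nu_u$, where $a=(t,-s-2,\dots,-s-2)$. For $J\subset\{0,\dots,k\}$ write $\partial_J=\prod_{j\in J}\partial_j$. The fundamental theorem of calculus in each variable and Fubini's theorem give
\[
\int_{Q(a)}F\,d\nu_u=\sum_J\int_{x_J>a_J}\partial_JF(x_J,a_{J^c})\,\nu_u\bigl(Q(x_J,a_{J^c})\bigr)\,dx_J,
\]
where the term for $J=\emptyset$ is $F(a)\nu_u(Q(a))$. The polynomial $\partial_JF$ has degree at most $p-|J|$, and vanishes if $|J|>p$. The region $\max_jx_j\le4Ks$ has volume $O(s^{|J|})$, so by (a) it contributes $O(s^p\eps)$. Outside this region, $|x|\le C\max_jx_j$ and $|\nu_u(Q(x))|\le C\eps\exp(-\max_jx_j/4)$. The contribution from there is $O(\eps)$.
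\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
(a) We approximate by unions of boxes, as is customary in discrepancy theory. Let $q=\xi+2$ and $\tau_u=L(u)/(2q)$, so that $\tau_u<u/2$. For $t\in\R^k$ put $\tau=\max(0,-\min_jt_j)$ and $\Gamma(t)=\{y_0>0,\Delta y\le t\}$. Suppose first that $\tau\le\tau_u$. Then $h=e^{q\tau}\sqrt{\delta(u)}\le1$. For $\theta\in\{0,1\}$ define
\[
U_\theta=\bigcup_{i\ge0}\bigl\{ih<y_0\le(i+1)h,\ \ y_j\le(i+\theta)h+t_j\text{ for }j\ge1\bigr\}.
\]
We have $\Gamma(t-h\1)\subset U_0\subset\Gamma(t)\subset U_1\subset\Gamma(t+h\1)$. The indicator of the $i$-th box is a signed sum of $2^{k+1}$ indicators of orthants whose finite corner coordinates are at least $ih-\tau$. By \eqref{shift} and \eqref{potter},
\[
|\nu_u(U_\theta)|\le C\sum_{i\ge0}e^{\tau-ih}\delta(u-\tau)\le Ch^{-1}e^{q\tau}\delta(u)=C\sqrt{\delta(u)}.
\]
The set $\{z\le t+h\1\}\setminus\{z\le t-h\1\}$ is covered by the $k$ slabs $\{|z_j-t_j|\le h\}$ and lies in $\{|z|\ge\tau-1\}$. Since $\phi_{M,\Sigma}(z)\le Ce^{-q|z|}\prod_je^{-|z_j|}$, we obtain
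\[
\mu(\Gamma(t+h\1))-\mu(\Gamma(t-h\1))\le Che^{-q\tau}=C\sqrt{\delta(u)}.
\]
Hence $|\nu_u(\Gamma(t))|\le C\sqrt{\delta(u)}$. If $\tau>\tau_u$, let $t'_j=\max(t_j,-\tau_u)$. Then $\mu(\Gamma(t'))\le Ce^{-q\tau_u}=C\sqrt{\delta(u)}$, and by the first case $\mu_u(\Gamma(t'))\le C\sqrt{\delta(u)}$. The claim follows from $\Gamma(t)\subset\Gamma(t')$.

\medskip
(b) The first assertion follows from Lemma \ref{lem_core}(b) and (c) with $F=f\circ\Delta$. For the second we pass to the pair $(X^{(0)},X^{(1)})$, which has the same function $\eps$, and so assume $k=1$. By Lemma \ref{lem_core}(c),
\begin{align}\label{bias}
\E_u(X^{(1)}-X^{(0)})^p-\E Z_1^p=(-1)^p\int_{A_0\setminus B_u}(y_0-y_1)^p\,d\mu_u+o(u^p\eps).
\end{align}
In the integral, $0\le y_0-y_1\le u+y_0$. For $\eta\in(0,2)$, inequality \eqref{escape} with $x=s+\eta$ gives $\mu_u(A_0\setminus B_u)\le(e^{(1+\xi)\eta}+o(1))\eps$. As $\eta$ is arbitrary, $\mu_u(A_0\setminus B_u)\le(1+o(1))\eps$. For $x\ge0$, Lemma \ref{lem_core}(a) gives
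\[
\mu_u(A_x\setminus B_u)\le e^{-x}G(s+2)+C\eps e^{-x/2},
\]
so that $\int_{A_0\setminus B_u}y_0^p\,d\mu_u=O(\eps)$. By Minkowski's inequality, the integral in \eqref{bias} is at most $(1+o(1))u^p\eps$.

\medskip
The examples in (c) and (d) share a construction. Fix a large $v_0$ with $(k+2)e^{-v_0}\le1$ and $\delta(v_0)<1$, and let $\mu^\circ$ be the restriction of $\mu$ to $\{\max_jy_j>v_0\}$. Suppose that $\mu'$ is a measure of mass at most one with $\mu'(y_j>x)=e^{-x}$ for all $j$ and $x\ge v_0$. Complete it to a probability measure by an atom at the origin and draw a vector from it. Replace each coordinate not exceeding $v_0$ by an independent standard exponential variable conditioned to lie in $[0,v_0]$. The resulting vector $\X$ has standard exponential margins, and $\P(\X\in Q(x))=\mu'(Q(x))$ if all finite coordinates of $x$ are at least $v_0$. On these orthants $\mu^\circ$ agrees with $\mu$.

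\medskip
(c) Put $h_i=\sqrt{\delta(v_i)}$ and $v_{i+1}=v_i+h_i$ for $i\ge0$. Then $v_i\to\infty$ and $h_i\to0$. Let $\mu'=\mu^\circ+\sum_{i\ge0}g_i(y)\,dy$, where
\[
g_i(y)=c\,e^{-v_i}\sin\Bigl(\frac{2\pi(y_0-y_1)}{h_i}\Bigr)\,1\bigl\{y_0,y_1\in(v_i,v_{i+1}],\ y_j\in(v_i,v_i+1]\text{ for }j\ge2\bigr\}.
\]
By \eqref{mu}, $\mu'$ is non-negative if $c\in(0,1]$ is small. Each $g_i$ integrates to zero in $y_0$ and in $y_1$. Thus the total mass and the margins are unchanged, and $\int_{Q(x)}g_i$ vanishes unless $x_0,x_1\in(v_i,v_{i+1})$. This happens for at most one $i$, and then
\[
\Bigl|\int_{Q(x)}g_i\Bigr|\le e^{-v_i}\delta(v_i)=(1+o(1))e^{-x_0}\delta(x_0),\qquad x_0\to\infty.
\]
Hence $\X\in\Cl$. The integral of $g_i$ over $\{y_1\le y_0\}$ equals $ce^{-v_i}h_i^2/(2\pi)$. Therefore
\[
\P_u(X^{(1)}\le X^{(0)})-\P(Z_1\le0)=\frac{c}{2\pi}\sum_{i:\,v_i\ge u}e^{u-v_i}h_i^2+O(\delta(u)).
\]
The indices with $v_i\in[u,u+1]$ satisfy $h_i\ge\sqrt{\delta(u+1)}$ and $\sum h_i\ge1/2$. The right-hand side is thus at least a positive multiple of $\sqrt{\delta(u)}$.

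\medskip
(d) Taking $v_0$ large enough, define $s^*(v)$ for $v\ge v_0$ by $G(s^*(v))=(1+\xi)\eps(v)$. This function is continuous, and $s^*(v)-s(v)\to0$ by \eqref{logeps}. Let
\[
S=\{y:y_0>v_0,\ y_1-y_0\le-s^*(y_0)\}.
\]
By \eqref{mu} and Karamata's theorem,
\begin{align}\label{massS}
\mu(S\cap A_u)=(1+\xi)\int_u^\infty e^{-v}\eps(v)\,dv\sim e^{-u}\eps(u).
\end{align}
We split each point $y\in S$ into the two points $(y_0,0,y_2,\dots,y_k)$ and $(0,y_1,0,\dots,0)$. That is, $\mu'$ is the restriction of $\mu^\circ$ to the complement of $S$, plus the images of $\mu|_S$ under these two maps. Its mass is at most $(k+2)e^{-v_0}$, and its margins above $v_0$ are unchanged. Let $\X^*$ be the resulting vector.

Consider an orthant whose finite corner coordinates are at least $v\ge v_0$. Its mass is unchanged unless it constrains $y_1$ and some other coordinate, in which case it loses at most $\mu(S\cap\{y_1>v\})$. For large $v$, let $v'$ be the smallest solution of $v'-s^*(v')=v$ in $[v_0,\infty)$. On $S\cap\{y_1>v\}$ we have $y_0-s^*(y_0)>v$, and hence $y_0>v'$. Since $v'-s(v')=v+o(1)$, relation \eqref{massS} gives
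\[
\mu(S\cap\{y_1>v\})\le(1+o(1))e^{-(v'-s(v'))}\delta(v'-s(v'))=(1+o(1))e^{-v}\delta(v).
\]
Thus $\X^*\in\Cl$. For $\X=\X^*$, \eqref{massS} also yields
\begin{align}\label{bulk}
\P_u(X^{(1)}\le v_0)\ge(1+o(1))\eps(u).
\end{align}
The integral in \eqref{bias} is therefore at least $(1+o(1))(u-v_0)^p\eps$. Together with (b), this proves (d).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_Lp}]
Given weak convergence, convergence in $L_p$ is equivalent to uniform integrability of $|\Delta\X|^p$ under $\P_u$ as $u\to\infty$ \citep[Definition 6.8 and Theorem 6.9]{vil2009}. If $u^p\eps\to0$, this follows from Lemma \ref{lem_core}(b) and (c). Conversely, for $\X^*$ we have $\E_u[|\Delta\X|^p1\{|\Delta\X|\ge u-v_0\}]\ge(1+o(1))u^p\eps$ by \eqref{bulk}. So $u^p\eps\to0$ is also necessary.

It remains to show that $u^p\eps\to0$ is equivalent to \eqref{Lp}. Let $v=u-s$, which is continuous in $u$ and satisfies $v\sim u$. Since $L(u)-L(v)=O(s)$, we have $s(u)-s(v)=O(1)$. With $\ell(x)=x-\sigma\sqrt{2x}$ this gives
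\[
-\log(u^p\eps)=\ell(L(v))-p\log v+O(1).
\]
The function $L_p(v)=p\log v+\sigma\sqrt{2p\log v}$ satisfies $\ell(L_p(v))=p\log v+O(1)$, and $\ell'(x)\to1$ as $x\to\infty$. Hence $u^p\eps\to0$ if and only if $L(v)-L_p(v)\to\infty$, which is \eqref{Lp}.
\end{proof}

We turn to the estimators. Put $\Y_i=\X_i-u\1$ and $e_i=\hat\X_i-\X_i$.

\begin{lem}\label{lem_rank}
Let $J_n\subset\{1,\dots,n\}$ be any random sets with $\P(|J_n|\le2m)\to1$. Then
\[
\sum_{i\in J_n}|e_i|^2=O_P(\log m),\qquad \frac1m\sum_{i\in J_n}|\sqrt m\,e_i|^{3/2}=O_P(1).
\]
\end{lem}

\begin{proof}
It suffices to treat one coordinate $j$. If $r_i^{(j)}=r$, then $e_i^{(j)}$ equals $d_r=\log(nU_{(r)}/r)$, where $U_{(1)}<\dots<U_{(n)}$ are the ordered uniform variables $\exp(-X_l^{(j)})$. Jointly in $r$, $d_r$ is distributed as $\log(S_r/r)-\log(S_{n+1}/n)$, where $S_r$ are partial sums of independent standard exponential variables. Thus $\E d_r^2\le C/r$, which gives
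\[
\E\sum_{r\le m}d_r^2=O(\log m),\qquad \E\,\frac1m\sum_{r\le m}|\sqrt m\,d_r|^{3/2}\le\frac Cm\sum_{r\le m}(m/r)^{3/4}=O(1).
\]
Doob's inequality for the reverse martingale $S_r/r$ gives $\max_{r>m}|d_r|=O_P(m^{-1/2})$. This bounds the remaining terms, of which there are at most $|J_n|$.
\end{proof}

Let $t_n$ be the $(m+1)$-th largest of the $Y_i^{(0)}$. Then $t_n\to0$ in probability and $I=\{i:\Y_i\in A_{t_n}\}$. Split $I$ into $I'=\{i\in I:\Y_i\in B_u\}$ and $I''=I\setminus I'$. Since $n\P(\Y_1\in\cdot\,)=m\mu_u$, Lemma \ref{lem_core}(b) and Markov's inequality give, for $\X\in\Cl$,
\begin{align}\label{out}
|I''|=O_P(m\eps),\qquad \P(I''\ne\emptyset)\le Cm\eps+o(1),\qquad \sum_{i\in I''}(1+|\Y_i|^2)=O_P(mu^2\eps).
\end{align}

\begin{lem}\label{lem_clt}
Let $\X\in\Cl$, and let $f$ be a polynomial of degree at most two with $\E f(\Z)=0$. Then
\[
\frac1m\sum_{i\in I'}f(\Delta\hat\X_i)=m^{-1/2}T_n(f)+O_P(s^2\eps),
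\]
where $T_n(f)\stackrel{d}{\to}T(f)$, jointly for any finite number of such polynomials.
\end{lem}

\begin{proof}
Let $F=f\circ\Delta$ and $\beta_n(t)=\int_{A_t\cap B_u}F\,d\mu_u$. As $\int_{A_t}F\,d\mu=e^{-t}\E f(\Z)=0$, Lemma \ref{lem_core}(c) gives $\beta_n(t_n)=O_P(s^2\eps)$. Define
\[
T_n(f)=m^{-1/2}\sum_{i\in I'}F(\Y_i+e_i)-\sqrt m\,\beta_n(t_n).
\]
Both $T_n(f)$ and $\psi_f$ are linear in $f$, so it suffices to treat a single $f$. Write $\W_n(g)=m^{-1/2}\sum_{i=1}^n\{g(\Y_i)-\E g(\Y_i)\}$, whose variance is at most $\int g^2d\mu_u$. The second derivatives of $F$ are constant, so Lemma \ref{lem_rank} yields
\begin{align}\label{taylor}
T_n(f)=\W_n(F1_{A_t\cap B_u})\big|_{t=t_n}+\sum_{j=0}^k\frac1m\sum_{i\in I'}\partial_jF(\Y_i)\sqrt m\,e_i^{(j)}+o_P(1).
\end{align}
Let $\chi_R$ be continuous with $1\{|y|\le R\}\le\chi_R(y)\le1\{|y|\le R+1\}$. We call random variables $\zeta_{n,R}$ \emph{negligible} if $\lim_{R\to\infty}\limsup_n\P(|\zeta_{n,R}|>\eta)=0$ for all $\eta>0$.

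\emph{Step 1: the random threshold.} For $\eta\in(0,1)$ let $g_\eta=F1_{B_u}1\{|y_0|\le\eta\}$. After symmetrization with independent random signs, and given the data, the process $t\mapsto\W_n(g_\eta1_{A_t})$ runs through partial sums of independent centered variables. The symmetrization inequality and Doob's inequality therefore give
\[
\E\sup_t\W_n(g_\eta1_{A_t})^2\le16\int g_\eta^2\,d\mu_u\le C\sqrt\eta .
\]
The last step uses the Cauchy--Schwarz inequality and Lemma \ref{lem_core}(c). Since $t_n\to0$ in probability, replacing $t_n$ by $0$ in \eqref{taylor} causes an error $o_P(1)$. The variance of $\W_n(F(1-\chi_R)1_{A_0\cap B_u})$ is at most $C/R^2$, and $B_u$ contains the support of $\chi_R$ for large $n$. So the first term in \eqref{taylor} equals $\W_n(F\chi_R1_{A_0})$ up to a negligible error.

\emph{Step 2: the ranks.} Let $\pi_n$ put mass $1/m$ at each $\Y_i$, $i\in I'$. By Lemma \ref{lem_core}(c), each moment of $\pi_n$ is $O_P(1)$. The set $I'$ differs from $\{i:\Y_i\in A_0\}$ by $o_P(m)$ indices. By Chebyshev's inequality and $\mu_u\to\mu$, it follows that
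\begin{align}\label{lln}
\int g\,d\pi_n\to\int_{A_0}g\,d\mu\quad\text{in probability, for bounded continuous }g.
\end{align}
By H\"older's inequality and Lemma \ref{lem_rank}, inserting the factor $\chi_R(\Y_i)$ in the $j$-th sum of \eqref{taylor} changes it by at most
\[
\Bigl(\frac1m\sum_{i\in I'}|\sqrt m\,e_i|^{3/2}\Bigr)^{2/3}\Bigl(\int|\partial_jF|^4d\pi_n\Bigr)^{1/4}\pi_n(|y|>R)^{1/12},
\]
which is negligible. The tail empirical process $\omega_{n,j}(x)=\W_n(1\{y_j\ge x\})$ converges weakly on compact intervals to a Brownian motion evaluated at $e^{-x}$ \citep[Section 5.1]{deh2006}. On such intervals it is thus bounded in probability and asymptotically equicontinuous. At $x=Y_i^{(j)}$ we have $r_i^{(j)}=me^{-x}+\sqrt m\,\omega_{n,j}(x)$. Hence, uniformly over $i$ with $|\Y_i|\le R+1$,
\[
\sqrt m\,e_i^{(j)}=-\sqrt m\log\{1+m^{-1/2}e^x\omega_{n,j}(x)\}=-e^x\omega_{n,j}(x)+o_P(1).
\]
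Up to a negligible error, the $j$-th sum is therefore
\[
-\int\partial_jF(z)\chi_R(z)e^{z_j}\omega_{n,j}(z_j)\,\pi_n(dz).
\]
Approximate $\omega_{n,j}$ by its linear interpolation on a fixed fine grid and apply \eqref{lln} to the finitely many resulting integrands. This shows that replacing $\pi_n$ by $\mu|_{A_0}$ causes an error $o_P(1)$. By Fubini's theorem, $T_n(f)-\W_n(\psi_R)$ is negligible, where
\[
\psi_R(y)=F(y)\chi_R(y)1_{A_0}(y)-\sum_{j=0}^k\int_{A_0}\partial_jF(z)\chi_R(z)e^{z_j}1\{z_j\le y_j\}\,\mu(dz).
\]

\emph{Step 3: the limit.} The function $\psi_R$ is bounded, continuous off $\{y_0=0\}$, and zero if $\max_jy_j<-R-1$. The variance of $\W_n(\psi_R)$ is $\int\psi_R^2d\mu_u-e^{-u}(\int\psi_Rd\mu_u)^2$, which tends to $\int\psi_R^2d\mu$. By Lindeberg's theorem, $\W_n(\psi_R)\stackrel{d}{\to}\mathcal N(0,\int\psi_R^2d\mu)$. By \eqref{mu}, $\psi_R\to\psi_f$ pointwise as $R\to\infty$, and the $j$-th integral in $\psi_R$ is bounded in absolute value by
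\[
\E\{|\partial_jf(\Z)|e^{Z_j}(y_j-Z_j)_+\}\le C\min(e^{y_j},1+|y_j|).
\]
This bound is square integrable with respect to $e^{-y_j}dy_j$, so $\psi_R\to\psi_f$ in $L_2(\mu)$. The lemma follows from the approximation theorem for weak convergence \citep[Theorem 3.2]{bil1999}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_est}]
Consider the positive semidefinite matrix
\[
\Xi_n=\frac1m\sum_{i\in I''}(\Delta\hat\X_i-M)(\Delta\hat\X_i-M)^\top .
\]
By \eqref{out} and Lemma \ref{lem_rank}, $\tr\Xi_n=O_P(u^2\eps+m^{-1}\log m)$. Lemma \ref{lem_clt} and the Cauchy--Schwarz inequality on $I''$ give
\begin{align}\label{expM}
\hat M-M=m^{-1/2}(T_n(f_j))_j+O_P\bigl(s^2\eps+\sqrt{\eps\tr\Xi_n}\bigr).
\end{align}
We have $\hat\Sigma_{jl}-\Sigma_{jl}=m^{-1}\sum_{i\in I}f_{jl}(\Delta\hat\X_i)-(\hat M_j-M_j)(\hat M_l-M_l)$. With $T_n=(T_n(f_{jl}))_{j,l}$, it follows that
\begin{align}\label{expS}
\hat\Sigma-\Sigma=m^{-1/2}T_n+\Xi_n+O_P\bigl(s^2\eps+m^{-1}+\eps\tr\Xi_n\bigr).
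\end{align}
Since $s^2=o(u^2)$, this proves (a).

\emph{Sufficiency in (b) and (c).} By passing to subsequences, we may assume that the minimum is always attained by the same term. If $m\eps\to0$, then $\P(\Xi_n=0)\to1$ by \eqref{out}, and $\sqrt m\,s^2\eps=(m\eps\cdot s^4\eps)^{1/2}\to0$. Both conclusions then follow from \eqref{expM} and \eqref{expS}. If $u^2\eps\to0$, consistency follows from (a). If $\sqrt m\,u^2\eps\to0$, all terms in \eqref{expM} and \eqref{expS} other than the first are $o_P(m^{-1/2})$.

\emph{Necessity.} Take $\X=\X^*$. The entry $\hat\Sigma_{11}$ involves only the components $0$ and $1$, so we may assume $k=1$. Let $N_n$ count the indices with $X_i^{(0)}>u+1$ and $X_i^{(1)}\le v_0$. It is binomial, with mean at least $cm\eps$ by \eqref{bulk}. With probability tending to one, all these indices lie in $I''$ and satisfy $\hat X_i^{(0)}\ge u$ and $\hat X_i^{(1)}\le v_0+1$, so that $\Xi_n\ge N_nu^2/(2m)$. The Paley--Zygmund inequality now gives
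\begin{align}\label{pz}
\liminf_n\P(\Xi_n\ge cu^2\eps)>0\qquad\text{if }\liminf_n m\eps>0 .
\end{align}
If $m\eps\to\infty$, this probability tends to one by Chebyshev's inequality.

If the condition in (b) fails, then $m\eps$ and $u^2\eps$ are bounded away from zero along a subsequence. By \eqref{expS}, $\hat\Sigma-\Sigma=(1+o_P(1))\Xi_n+o_P(1)$, and \eqref{pz} excludes consistency.

If the condition in (c) fails, pass to a subsequence along which $m\eps$ is bounded away from zero and $\sqrt m\,u^2\eps$ has a limit in $(0,\infty]$. If the limit is infinite, \eqref{expS} and \eqref{pz} show that $\sqrt m(\hat\Sigma-\Sigma)$ is not tight. If it is finite, then $\sqrt m(\hat\Sigma-\Sigma)=T_n+\sqrt m\,\Xi_n+o_P(1)$. Here $T_n$ is tight and $\Xi_n\ge0$, so \eqref{pz} implies
\[
\liminf_n\E\{\arctan(T_n+\sqrt m\,\Xi_n)-\arctan T_n\}>0 .
\]
Thus $\sqrt m(\hat\Sigma-\Sigma)$ cannot have the same limit law as $T_n$.
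\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_rate}]
By \eqref{eps_exp}, $u^2\eps(u)\asymp g(u):=u^2\exp(-\xi u+b\sqrt u)$, and $(\log g)'(u)\to-\xi$. Let $u^*=\log(n\rho_n^2)$. Then $\sqrt{u^*}=\{\log n/(1+2\xi)\}^{1/2}+O(1)$, and substitution gives $g(u^*)\asymp\rho_n$. The upper bound thus follows from Theorem \ref{thm_est}(a). Moreover,
\[
\sqrt m\,u^2\eps\asymp e^{-(u-u^*)/2}g(u)/g(u^*),
\]
which tends to zero if and only if $u-u^*\to\infty$, that is, $m=o(\rho_n^{-2})$. The other term in the minimum is the smaller one only if $m\le(\log n)^4$, in which case $m=o(\rho_n^{-2})$ anyway. This proves the first assertion.

For the lower bound let $\X=\X^*$ and $k=1$. The variable $T(f_{11})$ is non-degenerate, because the first term in \eqref{psi} jumps at $y_0=0$ whereas the sum is continuous. Along a subsequence, one of the following two cases occurs.

If $m\le\rho_n^{-2}$, then $\sqrt m\,u^2\eps=O(1)$, and \eqref{expS} gives $\sqrt m(\hat\Sigma-\Sigma)\ge T_n+o_P(1)$. As $m^{-1/2}\ge\rho_n$, the error is not $o_P(\rho_n)$.

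If $m>\rho_n^{-2}$, then $u^2\eps\ge c\rho_n$ and $m\eps\to\infty$. Hence $\Xi_n\ge cu^2\eps$ with probability tending to one, and the remainder in \eqref{expS} is $o_P(\Xi_n)$. Since $\P(T_n\ge0)\to1/2$, the error is again not $o_P(\rho_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_curved}]
The function $F(y)=f(\Delta y)\,w(y_0-\alpha|\Delta y|^2/2)$ is smooth and supported in $\Pi=\{y:y_0\ge\alpha|\Delta y|^2/2\}$. On $\Pi$ we have
\[
\min_jy_j\ge y_0-\sqrt{2y_0/\alpha}\ge y_0/2-1/\alpha,
\]
and $F$ and its derivatives up to order $k+1$ are bounded by $C(1+y_0)^q$ for some $q$. In particular, $F$ vanishes if some coordinate is below $-1/\alpha$. Fubini's theorem and \eqref{shift} therefore give
\[
\Bigl|\int F\,d\nu_u\Bigr|=\Bigl|\int_\Pi\partial_0\cdots\partial_kF(x)\,\nu_u(Q(x))\,dx\Bigr|\le C\delta(u)\int_\Pi(1+x_0)^qe^{-x_0/2}dx=O(\delta(u)).
\]
We have $\int F\,d\mu_u=e^u\,\E\{f(\Delta\X)1_{\mathcal E_u}\}$ and, by \eqref{mu},
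\[
\int F\,d\mu=\E\bigl\{f(\Z)e^{-\alpha|\Z|^2/2}\bigr\}\int_0^\infty w(t)e^{-t}dt .
\]
The density of $\Z_\alpha$ is proportional to $e^{-\alpha|z|^2/2}\phi_{M,\Sigma}(z)$. Dividing by the corresponding expressions for $f=1$ proves the first assertion.

Next, $\int F^2d\mu_u\le C\int_0^\infty(1+x)^{2q}e^{-x}dx$, so that
\[
\frac1m\sum_{i=1}^nF(\Y_i)=\int F\,d\mu+O_P(m^{-1/2}+\delta(u)).
\]
Let $\bar Y_i=\max(Y_i^{(0)},\hat X_i^{(0)}-u)$ and $J_n=\{i:\bar Y_i>0\}$. The set $J_n$ is the larger of two nested sets of size $m(1+o_P(1))$, so $\P(|J_n|\le2m)\to1$. Also $m^{-1}\sum_{i\in J_n}(1+\bar Y_i)^{3q}=O_P(1)$, because $X^{(0)}$ is exponential and $m^{-1}\sum_{r\le m}\log^{3q}(m/r)$ is bounded. By the mean value theorem, H\"older's inequality and Lemma \ref{lem_rank},
\[
\frac1m\sum_{i=1}^n|F(\Y_i+e_i)-F(\Y_i)|\le\frac Cm\sum_{i\in J_n}(1+\bar Y_i)^q|e_i|=O_P(m^{-1/2}).
\]
Applied to the monomials of degree at most two, these bounds give $\hat\Sigma_\alpha-\Sigma_\alpha=O_P(m^{-1/2}+\delta(u))$. The map $A\mapsto(A^{-1}-\alpha\,\mathrm{Id})^{-1}$ is smooth near $\Sigma_\alpha$ and sends it to $\Sigma$, which proves the second assertion.

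Finally, each $\X$ in the MDA lies in some class $\Cl$, and convergence of all moments to those of a Gaussian law implies convergence in every Wasserstein metric of finite order.
\end{proof}

\end{document}
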